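# A Note on the Sensitivity of Least Median of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how far the least median of squares estimate can be moved by replacing $m\le n/4$ of $n$ observations. The sample follows the Gaussian linear model with $p$ centred Gaussian explanatory variables and no intercept, and $p/n$ is below a small absolute constant. In standardized units, the largest displacement has mean square of order
$$\min\{mp/n,\ (p/n)^{2/3}\}+m/n .$$
In root mean square, one observation therefore moves the estimate by the order of the entire error of least squares. The number of observations needed to move it by a small multiple of $(p/n)^{1/3}$ is of order $(n/p)^{1/3}$. In the same model a smooth S-estimator withstands about $p$ times as many.

## 1. Introduction

Consider a sample $D$ of $n$ observations $z_i=(x_i,y_i)$ from the model
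$$y_i=x_i^T\beta+e_i,\qquad \beta\in\mathbb R^p .$$
For an estimator $b$, put
$$S_m=\sup_{\tilde D}\|b(\tilde D)-b(D)\|,\qquad \epsilon^*(k)=\min\{m/n:\ S_m\ge k\},\tag{1.1}$$
where $\tilde D$ runs over the samples obtained by replacing at most $m$ observations of $D$. The breakdown point of Donoho and Huber (1983) is $\epsilon^*(\infty)$.

Oldford (1983) showed that an estimator can have high breakdown and a large $S_1$. He also drew a data set in which one point decides the least median of squares (LMS) line [Hampel (1975), Rousseeuw (1984)]. He remarked that the sensitivity of LMS and the function $\epsilon^*(k)$ are hard to assess, and called for assessments at samples that commonly occur. Is his picture a rare accident?

Other unstable configurations have since been exhibited [Hettmansperger and Sheather (1992)], and the set of singularities of LMS is known to be large [Ellis (1998)]. For fixed $p$ the estimate converges at rate $n^{-1/3}$ [Kim and Pollard (1990)]. Its asymptotic maximum bias under a small fixed fraction $\epsilon$ of contamination is of order $\sqrt\epsilon$ in every dimension [Martin, Yohai and Zamar (1989)]. The quantities (1.1) have recently been studied for M-estimators of location and scale [Ke and Avella Medina (2026)] and for estimators of a Gaussian mean [Iverson et al. (2026)]. None of these results gives the order of $S_m$ for LMS when $m$ is small.

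This note finds that order at the Gaussian model, uniformly in $n$, $p$ and $m$ under the restrictions A1–A3 below. One observation can move LMS by a constant multiple of $(p/n)^{1/3}$ with a probability that is itself of order $(p/n)^{1/3}$. A displacement of that size is at least a constant fraction of the estimator's root mean square error. Oldford's picture is thus rare when $p/n\to0$, but its probability is bounded away from zero when $p/n$ is.

## 2. The Estimator

The LMS estimate $b(D)$ minimizes the $h$-th smallest of the $|y_i-x_i^Tb|$. If there are several minimizers, the supremum in (1.1) includes them all. Our lower bounds make no use of such ties.

The assumptions are as follows.

A1. The $x_i\sim N(0,\Sigma)$ and $e_i\sim N(0,\sigma^2)$ are all independent, with $\Sigma$ nonsingular and $\sigma>0$. The norm in (1.1) is $\|b\|=(b^T\Sigma b)^{1/2}/\sigma$.

A2. $1\le p\le c_0n$, where $c_0>0$ is a sufficiently small absolute constant.

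A3. $n/2\le h\le 3n/5$ and $1\le m\le n/4$.

By equivariance we take $\beta=0$, $\Sigma=I$ and $\sigma=1$. Then $z_i\sim N(0,I_{p+1})$, and the norm is the Euclidean norm $|\cdot|$. We use this notation:

(i) $\delta=(p/n)^{1/3}$. The letters $c,C$ denote positive absolute constants which may change from line to line. We choose $c_0$ last, so $\delta$ is as small and $n$ as large as required.

(ii) For $w\in\mathbb R^{p+1}$, the *slab* of $w$ is $\{z:|z\cdot w|\le1\}$, and $N(w)$ is the number of observations in it. We put $K_j=\{w:N(w)\ge j\}$.

(iii) We write $w=(w_\perp,t(w))$, call the last coordinate $t(w)$ the *height*, and put $b(w)=-w_\perp/t(w)$. A highest point of a set is a *top*. The greatest height in $K_j$ is $H_j$.

(iv) $\Psi(t)=2\Phi(1/t)-1$, with $\Phi$ the standard normal distribution function, and $\nu(w)=N(w)/n-\Psi(|w|)$. Thus $E\nu(w)=0$. We put $w_*=(0,t_*)$, where $\Psi(t_*)=h/n$.

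(v) $\Gamma_m=\{w\in K_{h-m}:t(w)\ge H_{h+m}\}$.

**Theorem**: There are absolute constants $c,C,\eta_0>0$ for which the following hold under A1–A3.

(a) With $v=\min\{mp/n,(p/n)^{2/3}\}+m/n$,
$$cv\le E S_m^2\le Cv .$$

(b) $\quad c\min\{1,m\delta\}\le P(S_m\ge\eta_0\delta)\le C\min\{1,m\delta\}$.

(c) For every $\eta>0$, $\quad P(S_m<\eta\delta)\le C\{\eta+(m\delta)^{-1/2}\}$.

(d) If $D^*$ is obtained from $D$ by replacing $z_n$ with an independent observation from the same model, then
$$P\big(\|b(D^*)-b(D)\|\ge\eta_0\delta\big)\ge c\delta^2 .$$

**Proof**: The upper bounds come from the rotation invariance of the random sets $K_j$. For the lower bounds we show that LMS overfits: its slab holds about $n\delta^2$ more observations than its probability warrants, even after it is slightly narrowed. We then show that small moves of the estimate cannot bring so many observations that far inside the slab.

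**Preliminaries.** The inequality $|y-x^Tb|\le s$ says that $(x,y)$ lies in the slab of $(-b,1)/s$. Hence the LMS estimates are the vectors $b(w)$ with $w$ a top of $K_h$.

Almost surely this top, $\hat w$, is unique. Indeed, the minimax fit to any subset of more than $p$ observations is unique and is the minimax fit to $p+1$ of them, and different sets of $p+1$ observations have different minimax errors.

If $\tilde D$ is as in (1.1), then $K_{h+m}(D)\subset K_h(\tilde D)\subset K_{h-m}(D)$. Therefore
$$S_m\le\operatorname{diam}\, b(\Gamma_m).\tag{2.1}$$

Call a sample *regular* if $\sup_w|\nu(w)|\le\epsilon_0$, where the small absolute constant $\epsilon_0$ is fixed in Lemma 3. For a regular sample and $n/5\le j\le9n/10$, the set $K_j$ lies between the centred balls of radii $\Psi^{-1}(j/n)\pm C\epsilon_0$. These radii lie in an absolute interval $[a,A]\subset(0,\infty)$.

Let $G$ be the event $\sup|\nu|\le\epsilon_0/2$. It is rotation invariant, and on $G$ the sample stays regular when one observation is replaced. Slabs have Vapnik–Chervonenkis (VC) dimension at most $Cp$, so $P(G^c)\le e^{-cn}$.

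The event $G^c$ contributes little to moments. The least singular value of a $j\times(p+1)$ standard Gaussian matrix, $j\ge2p$, is below $s\sqrt j$ with probability at most $(Cs)^{j-p}$ [Chen and Dongarra (2005)]. Hence
$$P\Big(\sup_{w\in K_{h-m}}|w|>L\Big)\le2^n(C/L)^{n/5}.$$
Also $H_{h+m}\ge1/\max|y_i|$. These bounds give $E\sup_{\Gamma_m}|b(w)|^4\le Cn$, and so
$$E\Big[\sup_{\Gamma_m}|b(w)|^2;\ G^c\Big]\le C/n .\tag{2.2}$$

Let $\kappa\in(0,1]$ be a constant, to be fixed in Lemma 4. Put $r=\kappa\delta$ and assume $\delta\le\kappa^2$. For any sample, let $\Lambda$ be the least number, not below a constant $C_0$, such that $\sup_t|\nu(0,t)|\le\Lambda\delta^{3/2}$ and
$$|\nu(w)-\nu(w')|\le\Lambda\delta^{4/3}\big(|w-w'|+r\big)^{1/3}\big(|w-w_*|+|w'-w_*|+\delta\big)^{1/3}\tag{2.3}$$
for all $w,w'$ in the shell $a/2\le|w|\le2A$. Since $1/n\le\delta^3$, replacing one observation changes $\Lambda$ by at most $2\kappa^{-1/3}\delta$.

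**Lemma 1**: For a suitable $C_0$, not depending on $\kappa$, we have $P(\Lambda>C_0u)\le e^{-pu}$ for all $u\ge1$. In particular $E\Lambda^2\le C$ and $\operatorname{Var}(\Lambda^2)\le C/p$.

**Proof**: The bound on $\nu(0,t)$ is the Dvoretzky–Kiefer–Wolfowitz inequality.

For (2.3), fix $\delta^{3/2}\le s\le R\le C$, and consider the part of the shell within distance $R$ of $w_*$. We claim that, outside an event of probability $Ce^{-pu}$, all its pairs with $|w-w'|\le s$ satisfy
$$|\nu(w)-\nu(w')|\le C\delta^{3/2}s^{1/2}\{u+\log(R/s)\}.\tag{2.4}$$

The slabs of two points of the shell differ by a set of probability at most $C|w-w'|$. Take nets of mesh $2^{-i}s$, $i=0,1,\dots$, stopping when the mesh is below $\delta^2$. The $i$-th net has at most $(C2^iR/s)^{p+1}$ points. Put $q_i=Cp\{u+i+\log(R/s)\}$. By Bernstein's inequality, except with probability $Ce^{-p(u+i)}$, all chaining increments at level $i$ are at most
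$$C\{(2^{-i}sq_i/n)^{1/2}+q_i/n\}.$$
There are at most $C\log(1/\delta)$ levels, so the sum of these bounds obeys (2.4).

The remainders involve differences of slabs of probability at most $C\delta^2$. We use the relative VC inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. With probability $1-Ce^{-pu}$, it bounds the empirical deviation of every difference $B$ of two slabs by $C\{(P(B)q/n)^{1/2}+q/n\}$, where $q=p\{u+\log(n/p)\}$. The remainders are thus at most $Cu\delta^{5/2}\log(1/\delta)$, which proves (2.4).

Apply (2.4) to all admissible $R=2^i\delta$ and $s=2^{-l}R$ with $i,l\ge0$, using $u+i+l$ in place of $u$. Since
$$\delta^{3/2}s^{1/2}=2^{-(i+l)/6}\,\delta^{4/3}s^{1/3}R^{1/3},$$
a union bound finishes the proof. ∎

**Lemma 2**: Suppose the sample is regular and the $|y_i|$ are distinct. For $0\le m\le n/4$,
$$\sup_{w\in\Gamma_m}|w-w_*|\le C\big(\Lambda\delta+\sqrt{m/n}\big),\qquad |H_h-t_*|\le C\Lambda^2\delta^{3/2}.\tag{2.5}$$
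Moreover, there is an absolute $C_1$ such that
$$S_m\ge c\sqrt{m/n}\qquad\text{whenever } m/n\ge C_1\Lambda^2\delta^2 .\tag{2.6}$$
The constants do not depend on $\kappa$.

**Proof**: Let $\tilde w=(0,\tilde t)$, where $1/\tilde t$ is the $(h+m)$-th smallest $|y_i|$. Then $N(\tilde w)=h+m$, so $|\tilde t-t_*|\le C(m/n+\Lambda\delta^{3/2})$.

Let $w\in\Gamma_m$ and $R=|w-\tilde w|$. As $t(w)\ge\tilde t$, we have $|w|^2-\tilde t^2\ge R^2$. As $N(w)\ge N(\tilde w)-2m$,
$$cR^2\le\Psi(\tilde t)-\Psi(|w|)\le \frac{2m}n+C\Lambda\delta^{4/3}\Big(R+\Lambda\delta+\frac mn\Big)^{2/3}.$$
This gives the first part of (2.5). For $m=0$ it then gives $0\le H_h-\tilde t\le C\Lambda^2\delta^2$, and hence the second part.

For (2.6), take $w=(u,t)$ with $|u|=c'\sqrt{m/n}$ and $H_h<t\le H_h+|u|^2$. Choose the sign of $u$ so that $|b(w)-b(D)|\ge|u|/t$. By (2.3) and (2.5),
$$N(w)/n\ge N(\hat w)/n-C(|u|^2+\Lambda^2\delta^2)\ge(h-m)/n,$$
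if $c'$ is small and $C_1$ is large.

Let $g$ be the unit vector along $b(w)-b(D)$. Since $w\notin K_h$, at least $m$ observations lie outside its slab. Replace $m$ of them by copies of $(Mg,\,Mg^Tb(w))$. The slab of $w$ now holds at least $h$ observations, so the minimum of the LMS criterion has strictly decreased. Every new optimal slab must therefore contain the inserted point. Hence every new estimate $\tilde b$ satisfies $M|g^T(\tilde b-b(w))|\le1/a$. Letting $M\to\infty$ gives $S_m\ge|b(w)-b(D)|$. ∎

**The upper bounds.** Let $z$ be a standard Gaussian vector independent of the sample, and put
$$W_m^2=E_z\sup_{w,w'\in\Gamma_m}\{z\cdot(w-w')\}^2\ \ge\ (\operatorname{diam}\Gamma_m)^2 .$$

**Lemma 3**: $\quad E[H_{h-m}-H_{h+m};G]\le Cm/n\quad$ and $\quad E[W_m^2;G]\le Cmp/n$.

**Proof**: Let $\Pi$ be the orthogonal projection onto either the vertical axis or a fixed plane containing that axis. Let $Q_j$ be the convex hull of $\Pi K_j$, and let $F_j$ be the largest $t$ with $(0,t)\in Q_j$. In the case of the axis, $F_j=H_j$. We first prove that
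$$E[F_j-F_{j+1};G]\le C/n,\qquad h-m\le j<h+m .\tag{2.7}$$

At a regular sample, change every response by at most $s<1/A$. The new $K_{j+1}$ lies between $(1+As)^{-1}$ and $(1-As)^{-1}$ times the old one. So $F_{j+1}$ is locally Lipschitz in the responses, and at almost every regular sample
$$\sum_i|\partial F_{j+1}/\partial y_i|\le A^2 .$$
For a constant $L_0$, put
$$T_i=\int_{-L_0}^{L_0}|\partial F_{j+1}/\partial y_i|\,1\{\text{regular}\}\,dy_i .$$
The normal density is bounded below on $[-L_0,L_0]$, so $\sum_iET_i\le C$.

Now suppose that $G$ holds. The point $(0,F_j)$ is a convex combination of $\Pi w$ and $\Pi w'$, where $w,w'\in K_j$ maximize the same nonzero linear function over $K_j$. (They may coincide.) Because $K_j$ is nearly a ball, $|w-w'|\le C\sqrt{\epsilon_0}$, and both heights are at least $a/2$. Consider the indices $i$ for which
$$|z_i\cdot w|>2,\quad |z_i\cdot(w-w')|\le1,\quad A|x_i^T(b(w)-b(w'))|\le1,\quad |y_i|\le L_0,\quad |x_i^Tb(w)|\le L_0 .$$
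Each condition concerns a slab. By regularity, the first holds for a fraction at least $1-\Psi(a/2)-\epsilon_0$ of the indices. Each of the others fails for a fraction at most $C(\epsilon_0+L_0^{-2})$. Fix $\epsilon_0$ small and $L_0$ large, so that at least $cn$ indices satisfy all five.

Such an observation lies outside both slabs. Moving its response to $x_i^Tb(w)$ puts it inside both, and so raises $F_{j+1}$ to at least the former value of $F_j$. Thus $F_j-F_{j+1}\le T_i$ for $cn$ indices. This proves (2.7), and with it the first assertion.

Next let $\Pi$ project onto a plane. On $G$, the sets $Q^-=Q_{h+m}\subset Q^+=Q_{h-m}$ are convex polygons lying between the discs of radii $a$ and $A$. Polar coordinates, rotation invariance and (2.7) give
$$E[\operatorname{area}(Q^+\setminus Q^-);G]=\pi E[F_{h-m}^2-F_{h+m}^2;G]\le Cm/n .$$

Let $\ell(\theta)$ be the length of the chord of $Q^+$ on the support line of $Q^-$ with outer normal $\theta$. For all but finitely many $\theta$, a vertex of $Q^-$ divides this chord into forward and backward parts, of lengths $\ell_1$ and $\ell_2$. As $\theta$ turns once, the forward rays sweep the exterior of $Q^-$ once, in sectors centred at the vertices. So do the backward rays. Therefore
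$$\tfrac12\int\ell_1^2\,d\theta=\tfrac12\int\ell_2^2\,d\theta=\operatorname{area}(Q^+\setminus Q^-).$$
This is Mamikon's sweeping-tangent theorem [Apostol and Mnatsakanian (2012)]. By rotation invariance, the length $\ell$ of the horizontal chord at height $H_{h+m}$ satisfies $E[\ell^2;G]\le Cm/n$.

Let $q\in Q^+$ lie on or above this chord, and choose $s\le1$ so that $sq$ is on the chord. By convexity, $Q^+$ contains the disc of radius $(1-s)a$ about $sq$. Hence $\ell\ge2a(1-s)$ and $|q-sq|\le A\ell/(2a)$. It follows that $\operatorname{diam}\Pi\Gamma_m\le C\ell$.

Every fixed vector $z$ lies in a plane containing the vertical axis. Consequently
$$E\Big[\sup_{w,w'\in\Gamma_m}\{z\cdot(w-w')\}^2;\ G\Big]\le C|z|^2m/n ,$$
and averaging over $z$ proves the lemma. ∎

On $G$ the map $b(\cdot)$ is $C$-Lipschitz on $\Gamma_m$. So (2.1), (2.2), (2.5) and Lemma 3 give
$$ES_m^2\le C\min\{mp/n,\ \delta^2+m/n\}.$$
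This implies the upper bound in (a). Since $mp/n=m\delta^3$, Markov's inequality gives the upper bound in (b). Also, (2.2) and (2.5) give $E|b(D)|^2\le C\delta^2$, the error bound mentioned in Section 1.

**The lower bounds.** The excess of observations in the narrowed LMS slab is measured by
$$U=\nu\big(\hat w/(1-r)\big)-\nu(w_*).$$

**Lemma 4**: For a suitable absolute $\kappa$, there is a random variable $Z$ such that $U\ge Z$ on $G$, $EZ\ge c\delta^2$ and $\operatorname{Var}Z\le C\delta^4/p$.

**Proof**: For $\lambda\in(0,1]$, let $Y$ be the supremum of $\nu(w)-\nu(w_*)$ over all $w$ of height $t_*$ with $|w_\perp|\le\lambda\delta$. In this proof $c$ and $C$ do not depend on $\lambda$ or $\kappa$.

Take such a $w$, and rescale it to a vector $w'$ whose height is just above $H_h$. Then $N(w')<h\le N(\hat w)$ and $|w'|\le|\hat w|+C\lambda^2\delta^2$. Hence $\nu(\hat w)\ge\nu(w')-C\lambda^2\delta^2$. By (2.3), (2.5) and $\delta^{3/2}\le r$, both $|\nu(w')-\nu(w)|$ and $|\nu(\hat w/(1-r))-\nu(\hat w)|$ are at most $C\kappa^{1/3}\Lambda^2\delta^2$. Thus on $G$,
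$$U\ge Z:=Y-C\lambda^2\delta^2-C\kappa^{1/3}\Lambda^2\delta^2 .$$

We next show that $EY\ge c\sqrt\lambda\,\delta^2$ when $\delta$ is small in terms of $\lambda$. Put $s=1/t_*$ and $\tau=s\lambda\delta$, and define
$$I=\{i:s<|y_i|\le s+\tau\},\qquad q=|I|,\qquad V=\sum_{i\in I}\operatorname{sgn}(y_i)x_i .$$
Let $b_0$ be a fixed vector of length $\tau$. Let $b_1=\tau V/|V|$, or $b_1=b_0$ if $I$ is empty. Put $w_j=t_*(-b_j,1)$ for $j=0,1$. Since $|w_0|=|w_1|$,
$$EY\ge E\nu(w_1)=E\{N(w_1)-N(w_0)\}/n .$$

Condition on the responses. An index outside $I$ is equally likely to be counted by $N(w_0)$ and by $N(w_1)$. An index $i\in I$ is counted by $N(w_j)$ when
$$\operatorname{sgn}(y_i)x_i^Tb_j/\tau\in[a_i,\ a_i+2s/\tau],\qquad a_i=(|y_i|-s)/\tau\in(0,1].$$
For $j=0$ the variable on the left is standard normal. For $j=1$ it has the law of $\mu+(1-1/q)^{1/2}g$, where $g$ is standard normal and independent of $\mu=|V|/q$, and $q\mu^2\sim\chi^2_p$. The gain in probability is therefore at least
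$$cE\min(\mu,1)-C/q-C\tau^2(1+p/q).$$
When $cn\tau\le q\le Cn\tau$, the ratio $p/q$ is of order $\delta^2/\lambda$, and the gain is at least $c\delta/\sqrt\lambda$. By Chernoff's bound, the other values of $q$ cost at most $C\tau e^{-cn\tau}$ in $EY$. This is negligible, because $n\tau\ge c\lambda\delta^{-2}$. Hence $EY\ge c\tau\delta/\sqrt\lambda$, as claimed.

Choosing first $\lambda$ and then $\kappa$ small gives $EZ\ge c\delta^2$.

Finally, consider the supremum of a centred empirical sum whose terms are bounded by one. Its variance is at most twice its mean plus the largest variance of a single sum [Boucheron, Lugosi and Massart (2013), Theorem 11.10]. Since $EY\le C\delta^2$ by (2.3), this gives $\operatorname{Var}Y\le C\delta/n=C\delta^4/p$. Lemma 1 bounds the variance of the remaining term of $Z$. ∎

From now on $\kappa$ is an absolute constant. The next lemma concerns a search through nearby slabs that stops at the first one containing a new observation. That slab seldom contains the observation deeply, however many slabs are searched.

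**Lemma 5**: Let $v_0,\dots,v_l$ be fixed vectors with $|v_0|\ge a$, and let $z$ be standard Gaussian. Put $\rho=\max_j|v_j-v_0|$, and suppose $W^2\ge E\max_j\{z\cdot(v_j-v_0)\}^2$. Consider the event that $|z\cdot v_0|>1$, that some $j$ has $|z\cdot v_j|\le1$, and that the first such $j$ has $|z\cdot v_j|\le1-r$. Its probability is at most
$$CW\min\{1,\rho^2/r^2\}.$$

**Proof**: By symmetry, consider $z\cdot v_0=1+\xi$ with $\xi>0$. Condition on $\zeta=z\cdot v_0/|v_0|$, and let $P_\zeta$ be the conditional probability of the event. Put
$$M_j=\max_{i\le j}z\cdot(v_0-v_i),\qquad \mu_j=E(M_j\mid\zeta).$$
On the event, the first $j$ with $z\cdot v_j\le1$ has $z\cdot v_j\le1-r$. So the nondecreasing sequence $M_j$, which starts at zero, jumps from below $\xi$ to at least $\xi+r$.

Each $M_j$ is a $\rho$-Lipschitz function of the remaining Gaussian coordinates, and $0\le\mu_j-\mu_{j-1}\le(1+\zeta)\rho$. Suppose that $(1+\zeta)\rho\le r/3$. Let $j$ be the first index with $\mu_j\ge\xi+r/3$, or $j=l$ if there is none. The event forces $|M_j-\mu_j|\ge r/3$. By Gaussian concentration, $P_\zeta\le2\exp\{-r^2/(18\rho^2)\}$. Whether or not the supposition holds, it follows that
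$$P_\zeta\le C(1+\zeta)^4\min\{1,\rho/r\}^4 .$$

Since $\rho\le W$, Jensen's inequality and Gaussian concentration give $E(M_l^4\mid\zeta)\le C(1+\zeta)^4W^4$. The event forces $M_l\ge\xi$, so also
$$P_\zeta\le C(1+\zeta)^4\min\{1,W/\xi\}^4 .$$

Integrate the geometric mean of the two bounds over $\zeta$. The normal density absorbs the factor $(1+\zeta)^4$, and $\int_0^\infty\min\{1,W/\xi\}^2d\xi=2W$. ∎

**Leaving one observation out.** Let $D'=(z_1,\dots,z_{n-1})$, and let $D^0$ be $D$ with $z_n$ replaced by $0$. Let $w^0$ be the top of $K_h(D^0)=K_{h-1}(D')$, which is almost surely unique. Both $w^0$ and $\hat w$ belong to
$$\Gamma'=\{w\in K_{h-1}(D'):t(w)\ge H_h(D')\}\subset\Gamma_1 .$$
Define $W$ from $\Gamma'$ as $W_m$ was defined from $\Gamma_m$. Put $\gamma=H_{h-1}(D')-H_h(D')$. Let $G'$ be the event that $\sup|\nu|\le\epsilon_0/4$ for the sample $D^0$.

These objects depend only on $D'$. We have $G'\subset G$ and $P(G')\ge1-e^{-cn}$, and Lemma 3 gives
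$$E[W^2;G']\le C\delta^3,\qquad E[\gamma;G']\le C/n .\tag{2.8}$$

If $|z_n\cdot w^0|\le1$, then $\hat w=w^0$. Fix $k=\eta\delta$, and define the events
$$\Delta=\{|z_n\cdot w^0|>1,\ |z_n\cdot\hat w|\le1-r\},\qquad J=\{|b(D)-b(D^0)|\ge k\}.$$

The set $K_{h-1}(D')$ is a finite union of polytopes, one for each choice of $h-1$ observations. List those of their tops that lie in $\Gamma'$ by decreasing height, beginning with $v_0=w^0$. On $\Delta$ the constraint from $z_n$ is slack at $\hat w$. So $\hat w$ is a local, and hence global, maximum of height on one of these polytopes, and it is on the list. By optimality it is the first entry whose slab contains $z_n$. Lemma 5 gives
$$P(\Delta\mid D')\le CW\quad\text{on }G'.\tag{2.9}$$

On $\Delta\setminus J$, the point $\hat w$ is also the first such entry in the sublist with $|b(v)-b(w^0)|<k$. This sublist has $\rho\le\min\{W,C(k+\gamma)\}$. Apply Lemma 5 to it, separating the cases $\gamma\le k$ and $\gamma>k$. With (2.8) we obtain
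$$P\big((\Delta\setminus J)\cap G'\big)\le C\,E\big[kW^2/r^2+W\sqrt{\gamma/r};\ G'\big]\le C\delta^2\big(\eta+\sqrt{\delta/p}\big).\tag{2.10}$$

Now put
$$f(z,w)=1\{|z\cdot w|\le1-r\}-1\{|z\cdot w_*|\le1\},\qquad \bar f(w)=E_zf(z,w).$$
Then $U=n^{-1}\sum_if(z_i,\hat w)-\bar f(\hat w)$ and $f(z_n,\hat w)-f(z_n,w^0)=1_\Delta$. The variable $X=f(z_n,w^0)-\bar f(w^0)$ has conditional mean zero given $D'$. By (2.5) applied to $D^0$,
$$E(|X|\mid D')\le C(|w^0-w_*|+r)\le C\Lambda(D^0)\delta\quad\text{on }G'.\tag{2.11}$$

Let $\chi$ be any measurable, permutation invariant function of the sample with values in $[0,1]$. Exchangeability gives the identity
$$E[\chi(D)U]=E[\chi(D)1_\Delta]+E[\chi(D)\{\bar f(w^0)-\bar f(\hat w)\}]+E[\{\chi(D)-\chi(D^0)\}X].\tag{2.12}$$
By Lemma 4 and $\operatorname{Var}\chi\le1-E\chi$, the left side is at least
$$c\delta^2E\chi-C\delta^2\sqrt{(1-E\chi)/p}-Ce^{-cn}.$$
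The function $\bar f(w)$ is Lipschitz in $|w|=t(w)(1+|b(w)|^2)^{1/2}$. Hence (2.5) shows that, on $G'$,
$$|\bar f(w^0)-\bar f(\hat w)|\le C\{\gamma+\Lambda\delta\,|b(D)-b(D^0)|\}\le C\{\gamma+\Lambda\delta k+\Lambda\delta W1_J\}.$$
Insert these bounds, (2.8) and (2.10) into (2.12), and use $1/n\le\delta^2\sqrt{\delta/p}$. The result is
$$cE\chi\le\sqrt{(1-E\chi)/p}+\eta+\sqrt{\delta/p}+\delta^{-2}(R_1+R_2),\tag{2.13}$$
where
$$R_1=E[\chi(D)1_J(1_\Delta+\Lambda\delta W);G'],\qquad R_2=E[\,|\chi(D)-\chi(D^0)|\,|X|\,;G'].$$
We use three choices of $\chi$.

*First choice: part (d), and part (b) for $m\le2$.* Take $\chi=1$. Then $R_2=0$ and $R_1\le P(\Delta\cap J\cap G')+C\delta^{5/2}$. For a small absolute $\eta$, (2.13) yields
$$P(\Delta\cap J\cap G')\ge c\delta^2 .\tag{2.14}$$
On $G'$, a fresh observation falls in the slab of $w^0$ with probability at least $\Psi(A)$, and then $b(D^*)=b(D^0)$. This proves (d).

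Let $B$ be the event that $P(\Delta\cap J\mid D')>0$. On $B$, two completions of $D'$ have estimates at least $k$ apart, so $S_1\ge k/2$. By (2.14), (2.9) and (2.8),
$$c\delta^2\le C\,E[W;B\cap G']\le C\delta^{3/2}P(B)^{1/2}.$$
Hence $P(S_1\ge k/2)\ge c\delta$.

*Second choice: part (c).* Call a sample *unstable* if it has a unique LMS estimate, and replacing one observation can produce a sample with a unique estimate at distance at least $k$. Let $d(D)$ be the least number of replacements that makes $D$ unstable. The sets involved are semialgebraic, so $d$ is measurable. By the triangle inequality,
$$d(D)<m\quad\text{implies}\quad S_m\ge k/2 .\tag{2.15}$$

Take $\chi_1=\min\{1,d/m\}$. It vanishes almost surely on $J$, so $R_1=0$. It changes by at most $1/m$ when one observation is replaced, so $R_2\le C\delta/m$ by (2.11). From (2.13) and (2.15),
$$P(S_m<\eta\delta/2)\le E\chi_1\le C\{\eta+p^{-1/2}+(m\delta)^{-1}\}.$$
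In (c) we may assume $\eta\le1$ and $m\delta\ge1$. The last display then proves (c) when $m\delta\le C_2p$, for any fixed $C_2$.

Suppose instead that $m\delta>C_2p$, that is, $m/n>C_2\delta^2$, with $C_2$ large. By (2.6), $S_m\ge\delta$ on $G$ unless $\Lambda^2>m\delta/(C_1p)$. By Lemma 1, the exceptional events have total probability at most $e^{-cn}+e^{-c\sqrt{m\delta}}$. This completes (c).

*Third choice: the rest of part (b).* For a large constant $L$, put $\chi_2=\min\{1,(2-\Lambda/L)_+\}$ and take $\chi=\chi_1\chi_2$. Again $R_1=0$. Let $P_m=P(d(D^0)\le m)$. Then $1-E\chi\le P_m+C/L$, and
$$|\chi(D)-\chi(D^0)|\le m^{-1}1\{d(D^0)\le m,\ \Lambda(D^0)\le2L\}+C\delta/L .$$
The right side depends only on $D'$. So (2.11) gives
$$R_2\le CL\delta P_m/m+C\delta^2/L .$$
In (2.13), fix $L$ large, and then take $\eta$ and $\delta$ small. We obtain $\sqrt{P_m}+P_m/(m\delta)\ge c$, so that $P_m\ge c\min\{1,m\delta\}$.

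If $d(D^0)\le m$, then $d(D)<m+2$. By (2.15), therefore, $P(S_{m+2}\ge k/2)\ge P_m$. Together with the first choice, this proves the lower bound in (b) for all $m$, with a small absolute $\eta_0$.

It remains to prove the lower bound in (a). Part (b) gives $ES_m^2\ge c\min\{mp/n,\delta^2\}$. If $m/n\le C_2\delta^2$, this is already at least $cm/n$. If $m/n>C_2\delta^2$, then (2.6) and Lemma 1 give $ES_m^2\ge cm/n$. The theorem is proved. ∎

## 3. Discussion

The theorem evaluates Oldford's function $\epsilon^*(k)$ at the scale $k\asymp(p/n)^{1/3}$. Given any probability below one, parts (a) and (c) provide constants $\eta$ and $K$ such that, under A1–A3 and for all large $n$,
$$K^{-1}n^{-2/3}p^{-1/3}\le\epsilon^*\big(\eta(p/n)^{1/3}\big)\le Kn^{-2/3}p^{-1/3}$$
with at least that probability.

When $p/n$ is a small fixed number, boundedly many observations thus suffice to move LMS by a constant. By (d), no adversary is needed in that case. Redrawing one observation from the model does it with probability bounded away from zero.

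The asymptotic bias $\sqrt{m/n}$ suggests that $n\delta^2$ observations are needed for a move of size $\delta$. This overstates the true number by a factor of order $p$. The loss is not forced by high breakdown, as the following comparison shows. Its proof is a local convexity argument of a familiar kind [cf. Mei, Bai and Montanari (2018), Montanari and Saeed (2026)].

**Proposition**: Assume A1, A2 and $m\le n/4$. The bisquare S-estimator with 50% asymptotic breakdown [Rousseeuw and Yohai (1984)] has $S_m^2\le Cm/n$ with probability at least $1-e^{-cn}$.

**Proof**: Let $\varrho(s)=1-(1-s^2)_+^3$ and $M(w)=n^{-1}\sum\varrho(z_i\cdot w)$. The estimate is $b(\hat w)$, where $\hat w$ is now a top of $\{M\le1/2\}$. The mean of $M(w)$ is a smooth function of $|w|>0$ with positive derivative, and it runs from 0 to 1. Let it equal $1/2$ at $|w|=t_0$.

With the stated probability, $M$ and its first two directional derivatives are uniformly within any prescribed constant of their means, if $c_0$ is small. To see this for the derivatives, truncate the factors $z_i\cdot u$, $|u|=1$, at a large constant $L$. The summands become products of functions of bounded variation of two linear forms, and the VC inequality applies to these. The truncation error is controlled by the average of $(z_i\cdot u)^2-\min\{(z_i\cdot u)^2,L^2\}$. That average is uniformly small by the same argument and the concentration of the sample covariance matrix.

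Consequently, on a fixed small cylinder about $(0,t_0)$, we have $c\le\partial M/\partial t\le C$, and $M$ is $c$-strongly convex in $w_\perp$.

Contamination changes $M$ by at most $m/n$. If $m/n$ is below a small constant, then $\hat w$ and any new top $\tilde w$ lie inside the cylinder, and their heights differ by at most $Cm/n$. Hence
$$M(\tilde w_\perp,t(\hat w))\le1/2+Cm/n .$$
At the height $t(\hat w)$, the minimum of $M$ is $1/2$ and is attained at $\hat w_\perp$. Strong convexity gives $|\tilde w_\perp-\hat w_\perp|^2\le Cm/n$. For larger $m\le n/4$, it is enough that both estimates are bounded. ∎

Several ideas in Section 2 are borrowed. Leaving one observation out is the cavity method of Mézard, Parisi and Virasoro (1987), which El Karoui et al. (2013) applied to convex robust regression. Identity (2.12) is a weighted form of the principle that a stable procedure cannot overfit [Bousquet and Elisseeff (2002)]. Rotation invariance plays the part of the statistical tilt symmetry of Schulz et al. (1988).

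Distant near-optima are also familiar in disordered systems [Chatterjee (2008)]. For perceptron criteria that count errors, they are suggested by nonrigorous replica calculations [Gardner and Derrida (1988), Bouten (1994)]. Here their cost is bounded from both sides in numbers of observations, down to a single one.

The theorem concerns the exact LMS minimizer, and we have not tried to obtain useful numerical constants. Lemma 3 relies on the joint spherical symmetry of the standardized explanatory variables and errors, so an intercept or another error law would need a further argument. The order of $\epsilon^*(k)$ for $k$ much smaller than $(p/n)^{1/3}$ also remains to be found.
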